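# A Resolution Threshold for Local Coverage Control on Occupancy Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gossip coverage algorithms stop at partitions that no pair of neighboring robots can improve. We compare these partitions, and those that no connected group of $m$ robots can improve, with the global optimum. The environment is a planar four-connected occupancy grid with $n$ cells of equal priority. It may contain obstacles, but must satisfy a John condition, which excludes severe bottlenecks. If $m$ exceeds a constant depending only on $\varepsilon$ and the John constant, then every such partition among $N\le n/2$ robots is within a factor $\max\{1+\varepsilon,\,O(\sqrt N/n^{1/4})\}$ of optimal. The second term is sharp. For each fixed $m\ge2$, pairs included, it is attained up to a constant in suitable obstacle-free rooms, for all $N$ between a large multiple of $\sqrt n$ and a small multiple of $n$. The worst-case threshold is therefore $N\asymp\sqrt n$. We also show that the group size must depend on the John constant, so pairs do not suffice in general.

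## I. Introduction

Robots that answer service requests in a building must divide the floor into territories and choose a waiting position in each. *Coverage control* tries to minimize the resulting travel distance through exchanges among neighbors. Such a method stops when no neighbors can find an improvement, so its value depends on the quality of the partitions at which it can stop.

This paper determines that quality in the worst case, up to constants, for sufficiently large groups of bounded size on occupancy grids with uniform priorities and no severe bottlenecks. The answer depends on the resolution of the map. Local optimality forces global near-optimality when the average territory has many more cells than the team has robots. On much coarser maps the lattice can hold the team in a polynomially worse partition.

Lloyd's method [1] was turned into a distributed control law in [2] and adapted to pairwise communication in [3]. Comparisons with the global optimum are available when centers can be moved over long distances. Local search by swaps gives a constant factor for $k$-median [4], and an approximation scheme in planar and doubling metrics [5], [6], but one swap may carry a center across the whole environment. The distributed algorithm in [7] obtains a factor close to 5 by relaying such swaps through the network. The guarantee in [8] also uses information from beyond a robot's neighborhood. Regularity of the cells of globally optimal quantizers is proved in [9].

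Durham, Carli and Bullo [10] proposed that two adjacent robots repartition the union of their territories optimally; see also the journal version with Frasca [11]. They proved convergence to a *pairwise-optimal partition*, and their simulations on occupancy grids often ended near the best known cost. Neither paper bounds the cost of these partitions relative to the optimum.

We make three contributions. First, we prove the upper bound in the abstract for groups whose size is independent of $n$ and $N$. Second, we construct equilibria that match it for every fixed group size. In particular, the algorithm of [10] can stop a factor $\Omega(n^{1/4})$ from optimal in an empty room. Third, we show that bad equilibria exist in *every* John environment once $N\gg n^{3/4}$, and that no single group size works for all John constants.

Section II sets up the problem, and Section III recalls the algorithm of [10] and extends it to groups. Section IV states the results, which are proved in Sections V and VI. Section VII lists what remains open.

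We write $|X|$ for cardinality, $X\triangle Y$ for symmetric difference, $\|\cdot\|$ for the $\ell^1$ norm, and $t_+=\max\{t,0\}$. The mean of a function $f$ over a square $S$ is $\langle f\rangle_S$. The relation $f\asymp g$ means that $f/g$ lies between two positive constants.

## II. Problem formulation

An *occupancy grid* is a finite set $Q\subset\mathbb Z^2$ of $n$ vertices, with an edge between $x$ and $y$ when $\|x-y\|=1$. We assume that this graph is connected and that all edge lengths and vertex priorities equal one. For connected $U\subset Q$, let $d_U$ be the distance in the induced subgraph, and put $d=d_Q$. Define balls, diamonds and the *clearance* by
$$B(x,r)=\{y\in Q: d(x,y)\le r\},\quad D(x,r)=\{y\in\mathbb Z^2:\|x-y\|\le r\},\quad \delta(x)=\min_{y\in\mathbb Z^2\setminus Q}\|x-y\|.$$
If $\|x-y\|<\delta(x)$, then $d(x,y)=\|x-y\|$.

We also use the rotated coordinates $(u,v)=(x_1+x_2,x_1-x_2)$. Lattice points then satisfy $u\equiv v\pmod 2$, edges are the steps $(\pm1,\pm1)$, and $\|x\|=\max\{|u|,|v|\}$. A *box* is the set of lattice points whose coordinates $u$ and $v$ lie in two integer intervals, each with at least two elements. The induced distance in a box equals $\|x-y\|$. Diamonds of radius at least one are boxes.

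**Definition II.1 (John grid).** Let $0<\kappa\le1$. The grid $Q$ is *$\kappa$-John* if there is a vertex $o$ such that every $x\in Q$ has a path $x=x_0,x_1,\dots,x_T=o$ with $\delta(x_t)\ge\kappa t$ for all $t$. We call this a *John path*.

For example, take any floor plan made of finitely many unit squares joined along edges, with or without holes. Its refinements are $\kappa$-John with $\kappa$ independent of the resolution.

For connected $U$ and nonempty $A\subset U$, let
$$\mathcal H(A;U)=\sum_{x\in U}d_U(x,A).$$
A *connected $N$-partition* $p$ divides $Q$ into nonempty connected territories $p_1,\dots,p_N$. A *centroid* $c_i$ of $p_i$ minimizes $\mathcal H(\{c\};p_i)$ over $c\in p_i$. The cost of $p$ and the optimal cost are
$$\mathcal H_{\rm exp}(p)=\sum_i\mathcal H(\{c_i\};p_i),\qquad \mathcal H^*=\min_p\mathcal H_{\rm exp}(p).$$

A shortest-path forest of $U$ rooted at $A$ gives a connected partition of $U$, which we say is *generated* by $A$. Its cost is at most $\mathcal H(A;U)$. Hence $\mathcal H^*=\min_{|A|=N}\mathcal H(A;Q)$.

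## III. Pairwise and groupwise gossip coverage

Call a set $I$ of robots a *group* if $U_I=\bigcup_{i\in I}p_i$ is connected. For $m=2$ the following is the algorithm of [10], up to tie-breaking.

> **$m$-wise Gossip Coverage Algorithm.** At each time a set $I$ of at most $m$ robots is selected. If $I$ is a group, its members:
> 1. share their territories;
> 2. find $A\subset U_I$ with $|A|=|I|$ that minimizes $\mathcal H(A;U_I)$;
> 3. adopt a partition of $U_I$ generated by $A$, if this strictly lowers their total cost.

**Definition III.1 ($m$-wise optimal partition).** A connected partition is *$m$-wise optimal* if
$$\sum_{i\in I}\mathcal H(\{c_i\};p_i)\le\mathcal H(A;U_I)$$
for every group $I$ with $|I|\le m$ and every nonempty $A\subset U_I$ with $|A|\le|I|$.

These partitions are exactly the fixed points of the algorithm, and the case $m=2$ is pairwise optimality. Costs are integers below $n^2$, so a run makes at most $n^2$ changes. If every set of at most $m$ robots is selected infinitely often, the run ends at an $m$-wise optimal partition.

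Pairwise-optimal partitions are Voronoi partitions [10], [11]. We need this fact in the following form.

**Lemma III.2 (Voronoi property).** *Let $p$ be pairwise-optimal and put $\rho(x)=\min_jd(x,c_j)$. Then $d_{p_i}(x,c_i)=d(x,c_i)=\rho(x)$ for $x\in p_i$.*

*Proof.* Define $f(x)=d_{p_i}(x,c_i)$ on $p_i$, so that $f\ge\rho$. On the union $U$ of two adjacent territories, $d_U(\cdot,\{c_i,c_j\})\le f$, and optimality forces equality. Thus $f$ changes by at most one along every edge. It vanishes at the centroids, so $f\le\rho$. ∎

## IV. The resolution threshold

The main results are the following two theorems.

**Theorem IV.1 (Near-optimality).** *For every $\kappa\in(0,1]$ and $\varepsilon>0$ there are constants $m_0$ and $C_0$ with the following property. If $Q$ is $\kappa$-John, $N\le n/2$ and $m\ge m_0$, then every $m$-wise optimal $N$-partition satisfies*
$$\frac{\mathcal H_{\rm exp}(p)}{\mathcal H^*}\le\max\Big\{1+\varepsilon,\ C_0\frac{\sqrt N}{n^{1/4}}\Big\}.$$

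**Theorem IV.2 (Sharpness).** *There are absolute constants $\kappa_0,c_0>0$, and for each $m\ge2$ a constant $c_m>0$, with the following property. For all positive integers $w,N$ with $w/c_m\le N\le c_mw^2$, there is a $\kappa_0$-John grid with $c_0w^2\le n\le w^2/c_0$ that has an $m$-wise optimal $N$-partition with*
$$\frac{\mathcal H_{\rm exp}(p)}{\mathcal H^*}\ge\frac{c_0}{\sqrt m}\,\frac{\sqrt N}{n^{1/4}}.$$
*The grid is a box with protrusions of depth $O(n^{1/4})$ along one wall.*

Thus, for fixed $\kappa\le\kappa_0$ and fixed large $m$, the worst ratio over $\kappa$-John grids of size $\Theta(n)$ is $\Theta(1+\sqrt N/n^{1/4})$, for $N$ up to a small multiple of $n$.

At a coarser resolution, failure does not depend on the shape of the room.

**Proposition IV.3 (Failure in every environment).** *For all $\kappa$ and $m\ge2$ there is $c>0$ such that every $\kappa$-John grid has, for every $N\le n/2$, an $m$-wise optimal $N$-partition with $\mathcal H_{\rm exp}(p)/\mathcal H^*\ge c\sqrt N/n^{3/8}$.*

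The dependence of $m_0$ on $\kappa$ cannot be removed.

**Proposition IV.4 (No universal group size).** *For every $m\ge2$ there are $\kappa,c>0$ such that, for every $N$, there are arbitrarily large $\kappa$-John grids with an $m$-wise optimal $N$-partition satisfying $\mathcal H_{\rm exp}(p)/\mathcal H^*\ge c\sqrt N$.*

The threshold has a mechanical interpretation. A territory of radius $h$ pulls on its neighbors with forces of order $h^2$. Because its robot sits on a lattice, these forces need only balance to order $h$. The radius can therefore drift by $O(1)$ per territory, much as integer averaging can stall when neighbors differ by one [12]. Across the environment $h^2$ can drift by $O(\sqrt n)$, which is harmless when $n/N\gg\sqrt n$. The upper bound must also rule out small regions in which the territories shrink and trap many robots.

## V. Near-optimality proofs

In this section $c$, $C$ and all implied constants depend only on $\kappa$. Put $L=\delta(o)$.

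### A. Geometry of John grids

The first lemma is a discrete version of standard facts about John domains; compare [13] for (iii).

**Lemma V.1.** *The following hold in a $\kappa$-John grid.*

(i) *The diameter and the clearance are at most $2L/\kappa$, and $L^2\le n\le CL^2$.*

(ii) *$|B(x,r)|\ge cr^2$ for $r\le 2L/\kappa$. For any $r$, a subset of $B(x,r)$ with mutual distances at least $s$ has at most $C(1+r/s)^2$ elements.*

(iii) *There is $\beta=\beta(\kappa)\in(0,1]$ such that $|\{x:\delta(x)\le t\}|\le Cn(t/L)^\beta$ for all $t>0$.*

(iv) *$\mathcal H^*\asymp n\sqrt{n/N}$ for $N\le n/2$.*

*Proof.* John paths have length at most $L/\kappa$, and $D(o,L-1)\subset Q$. This gives (i).

For $r\le2L/\kappa$, follow the John path of $x$ for $\lfloor r\rfloor$ steps or until it ends. This finds $y\in B(x,r)$ with $\delta(y)\ge\kappa r/2$. Applying this with $r/2$ gives the volume bound in (ii). The packing bound follows by counting disjoint balls of radius $s/3$ inside $D(x,r+s)$.

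For (iii), let $V(t)=|\{\delta\le t\}|$ and $1\le t\le L/3$. Each $x$ with $\delta(x)\le t$ is within $6t/\kappa$ of some $y$ with $\delta(y)\ge3t$. The vertices of $D(y,t)$ have clearance in $(t,8t/\kappa]$, and there are at least $t^2$ of them. Double counting gives $V(t)\le C(V(8t/\kappa)-V(t))$. Hence $V(t)\le(1-c)V(8t/\kappa)$, and iteration proves (iii).

Given any $N$ centers, at least half of the vertices are at distance at least $c\sqrt{n/N}$ from all of them. Conversely, by (ii), a maximal $C\sqrt{n/N}$-separated set has at most $N$ elements. This proves (iv). ∎

### B. The local scale of a partition

Fix an integer $M$, sufficiently large in terms of $\kappa$ and $\varepsilon$, and set
$$\theta=M^{-1/2},\qquad\eta=M^{-3},\qquad m_0=M^7.$$
The constants $c,C$ never depend on $M$. Let $p$ be $m$-wise optimal with $m\ge m_0$. If $N\le m$, the whole team is a group and $p$ is optimal, so assume $N>m$. Define
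$$s_i=\min_{j\ne i}d(c_i,c_j),\qquad\sigma(x)=\min_i\big(s_i+\eta\,d(x,c_i)\big).$$
The function $\sigma$ is $\eta$-Lipschitz for $d$, and $\sigma(c_i)\le s_i$. If every $s_i$ were at least $\eta L$, packing would give $N\le C\eta^{-2}\le m$. Therefore
$$1\le\sigma\le C\eta L.\tag{1}$$

The next proof localizes the familiar argument of deleting one center and inserting another, used for global optima in [9].

**Lemma V.2 (Local scale).** *For $x\in p_i$ we have $\rho(x)\le C\sigma(x)$, $\sigma(x)\asymp\sigma(c_i)$ and $|p_i|\asymp\sigma(x)^2$.*

*Proof.* We show that $\rho\le K\sigma$ for a large integer $K=K(\kappa)$. We may assume $\eta K\le1/4$.

Fix $y$, let $i$ attain the minimum defining $\sigma(y)$, and put $s=s_i$. Let $c_i=z_0,\dots,z_q=y$ be a shortest path. Then $\sigma(z_t)=s+\eta t$. Set
$$T=\lceil6Ks/\eta\rceil,\qquad Z=\bigcup_{t\le\min\{q,T\}}B(z_t,Ks/4).$$
If $p_j$ meets $B(z_t,Ks/4)$, then $d(c_j,z_t)\le t+Ks/2$ by Lemma III.2. Hence $s_j\ge\sigma(c_j)\ge s/2$. By packing, at most $C(K/\eta)^2\le m$ territories meet $Z$. They form a group, with union $U\supset Z$.

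Replace $c_i$ by any $b\in Z$. Since $B(c_i,s)\subset U$ contains another centroid, deleting $c_i$ costs at most $s$ per vertex of $p_i$. Optimality therefore gives
$$\sum_{x\in U}\big(\rho(x)-d_U(x,b)\big)_+\le s|p_i|.\tag{2}$$

We first bound $|p_i|$. For an integer $\Lambda\le K/8$, let $F=\{x\in p_i:\rho(x)\ge\Lambda s\}$. A shortest path in $p_i$ from $x\in F$ to $c_i$ passes through a vertex at distance $\Lambda s$ from $c_i$. By packing, these vertices are covered by $C_1(\kappa)$ balls of radius $\Lambda s/2$ centered among them. For one such center $b$, at least $|F|/C_1$ terms in (2) are at least $\Lambda s/2$. Taking $\Lambda=\lceil4C_1\rceil$ gives $|F|\le|p_i|/2$. Thus $|p_i|\le2|B(c_i,\Lambda s)|\le C_2s^2$, with $C_2$ independent of $K$.

Next, suppose that $\rho(z_t)>Ks$ for some $t\le\min\{q,T\}$. With $b=z_t$, every vertex of $B(z_t,Ks/4)$ contributes at least $Ks/2$ to (2). This gives $cK^3\le C_2$, which is false for large $K$. So $\rho(z_t)\le Ks$ for all these $t$.

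If $q>T$, the centroids nearest to $z_T$ and $z_{T-3Ks}$ are consequently distinct and at most $5Ks$ apart. Then $\sigma(z_T)\le6Ks<s+\eta T$, a contradiction. Hence $q\le T$ and $\rho(y)\le Ks\le K\sigma(y)$.

For $x\in p_i$ it follows that $|\sigma(x)-\sigma(c_i)|\le\sigma(x)/4$. Finally, $B(c_i,s_i/3)\subset p_i\subset B(c_i,2K\sigma(c_i))$ gives the estimate for $|p_i|$. ∎

### C. The shape of the territories

For $\lambda>0$ define
$$\mu(\lambda)=\sum_{z\in\mathbb Z^2}(\lambda-\|z\|)_+,\qquad X_i(\lambda)=\sum_{x\in p_i}(\rho(x)-\lambda)+\mu(\lambda)\ \ge0.$$
Direct summation gives $\mu(\lambda)=\frac23\lambda^3+O(\lambda)$. For any $N$-set $A$, summing $d(x,A)\ge\lambda-\sum_{a\in A}(\lambda-\|x-a\|)_+$ gives $\mathcal H(A;Q)\ge\lambda n-N\mu(\lambda)$. This is the classical Lagrangian bound for facility location [14]. It implies
$$\mathcal H_{\rm exp}(p)-\mathcal H^*\le\sum_iX_i(\lambda).\tag{3}$$
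Our goal is a single $\lambda$ that makes the right side small. We first find one in each small window.

Put $\ell(x)=M\sigma(x)$ and $Q'=\{x:\delta(x)\ge100\ell(x)\}$. Scan $Q'$ in order of decreasing $\ell$. Select a vertex whenever it lies outside $D(x_a,\ell(x_a)/4)$ for every previously selected $x_a$. These diamonds cover $Q'$. Write
$$\sigma_a=\sigma(x_a),\quad\ell_a=\ell(x_a),\quad W_a=D(x_a,\ell_a),\quad\Omega_a^t=\{y\in\mathbb R^2:\|y-x_a\|<t\ell_a\}.$$
If $\Omega_a^2$ meets $\Omega_b^2$, then $d(x_a,x_b)=\|x_a-x_b\|$, and so $\ell_a/\ell_b=1+O(M^{-2})$. The separation of the $x_a$ then shows that the sets $\Omega_a^2$ have bounded overlap.

Let $I_a$ be the set of robots whose territories meet $W_a$, and put
$$\lambda_a=\ell_a/\sqrt{|I_a|},\qquad\theta_a=(1/M+1/\sigma_a)^{1/2}.$$
Note that $\theta_a\le\sqrt2$ and $\theta_a\sigma_a\ge1$.

**Lemma V.3 (Territories are close to diamonds).** *We have $|I_a|\asymp M^2$, $\lambda_a\asymp\sigma_a$, and*
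$$\sum_{i\in I_a}X_i(\lambda_a)\le C\theta_a^2\sigma_a\ell_a^2,\qquad\sum_{i\in I_a}|p_i\triangle D(c_i,\lambda_a)|\le C\theta_a\ell_a^2.\tag{4}$$
*If $\Omega_a^{1/2}$ meets $\Omega_b^{1/2}$, then $|\lambda_a-\lambda_b|\le C\theta_a\sigma_a$.*

*Proof.* By Lemma V.2, the union $U$ of these territories satisfies $W_a\subset U\subset D(x_a,\ell_a+C\sigma_a)\subset Q$, and each territory has $\asymp\sigma_a^2$ vertices. This proves the first two claims and shows that $I_a$ is a group of size at most $m$. It also shows that $\rho(x)=\|x-c_i\|$ on each of these territories $p_i$.

In rotated coordinates $W_a$ is a square. Cut it into $\lfloor\sqrt{|I_a|}\rfloor^2$ equal squares, whose half-side is $\lambda_a(1+O(1/M))$. Choose a vertex of $W_a$ within $O(1)$ of the center of each. The mean of the maximum norm over a centered square is two thirds of its half-side. Each of the $O(\sigma_a\ell_a)$ vertices of $U\setminus W_a$ reaches $W_a$ through its own territory in $O(\sigma_a)$ steps. Optimality thus gives
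$$\sum_{x\in U}\rho(x)\le\tfrac43\lambda_a\ell_a^2+O(\sigma_a\ell_a^2/M+\ell_a^2).$$
Up to the same error, $\lambda_a|U|=2\lambda_a\ell_a^2$ and $|I_a|\mu(\lambda_a)=\frac23\lambda_a\ell_a^2$. The main terms cancel, which proves the first estimate in (4).

For the second estimate, observe that
$$X_i(\lambda_a)=\sum_{x\in p_i\triangle D(c_i,\lambda_a)}\big|\,\|x-c_i\|-\lambda_a\big|.\tag{5}$$
For each $i$, at most $C\theta_a\sigma_a^2$ lattice points have a summand smaller than $\theta_a\sigma_a$. The first estimate bounds the total number of other summands by $C\theta_a\ell_a^2$.

If $\Omega_a^{1/2}$ meets $\Omega_b^{1/2}$, then $|I_a\cap I_b|\ge cM^2$. By (4), some common index $i$ satisfies $|D(c_i,\lambda_a)\triangle D(c_i,\lambda_b)|\le C\theta_a\sigma_a^2$. This gives the last claim. ∎

Choose smooth functions $\psi_a\ge0$, supported in $\Omega_a^{1/2}$, whose sum is one on $\Omega=\bigcup_a\Omega_a^{1/3}$. Their derivatives of order $k\le2$ can be taken to be $O(\ell_a^{-k})$. Define the *radius field*
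$$P=\sum_a\lambda_a\psi_a.$$
Lemma V.3 gives $P\asymp\sigma_a$ on $\Omega\cap\Omega_a^2$, and
$$|P-\lambda_a|+\ell_a|\nabla P|\le C\theta_a\sigma_a\quad\text{on }\Omega\cap\Omega_a^{1/2}.\tag{6}$$

### D. Balance of forces

Estimate (6) alone would allow small changes in $P$ to accumulate over many windows. A conservation law prevents this. The vector $V_i$ in its proof is a discrete analogue of the virial stress in statistical mechanics [15].

Call $x$ *deep* if $\delta(x)\ge M^{3/2}\sigma(x)$. For deep $x$, let $S(x)\subset\mathbb R^2$ be the closed square centered at $x$, with sides of length $\delta(x)/4$ parallel to the original axes. Then $D(x,\delta(x)/2)\subset Q'$. Every $\Omega_a^2$ that meets $S(x)$ has $\ell_a\le2\theta\delta(x)$, and so lies inside $\Omega$.

**Lemma V.4 (Force balance).** *Let $x$ be deep, let $e\in\{e_1,e_2\}$, and let $\chi$ be smooth with compact support in the interior of $S(x)$. Then*
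$$\Big|\int P\,\partial_e\chi\Big|\le C\theta\int P|\nabla\chi|+C\int\frac{|\chi|}{P}.$$

*Proof. Step 1: one territory.* Let $c_i\in\Omega_a^{1/2}$, so that $p_i$ and its neighboring vertices lie in the box $W_a$. For $y\in p_i$, write $z=y-c_i$ and $g(y)=\rho(y+e)-\rho(y)$.

If $z\cdot e<0$, then $g(y)=-1$. If $z\cdot e>0$ and $g(y)\ne1$, then $\rho(y+te)<\|z+te\|$ for all $t\ge1$ with $y+te\in W_a$. In that case $y$ is the last vertex of $p_i$ on its line. Hence $g(y)=\operatorname{sgn}(z\cdot e)$ with at most two exceptions per line parallel to $e$, and so with $O(\sigma_a)$ exceptions in $p_i$.

The group $I_a$ cannot gain by replacing $c_i$ with $c_i\pm e$. Thus $\sum_{y\in p_i}(\|z\mp e\|-\|z\|)\ge0$, which gives
$$\Big|\sum_{y\in p_i}\operatorname{sgn}(z\cdot e)\Big|\le|\{y\in p_i:z\cdot e=0\}|\le C\sigma_a.$$
Define
$$F_i=\sum_{y\in p_i}g(y),\qquad V_i=\sum_{y\in p_i}\big(\rho(y)e+g(y)z\big).$$
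We have shown that $|F_i|\le C\sigma_a$.

By symmetry, the sum of $\|z\|e+\operatorname{sgn}(z\cdot e)z$ over $D(0,\lambda_a)$ is
$$\tfrac32e\sum_{z\in D(0,\lambda_a)}\|z\|=\lambda_a|D(0,\lambda_a)|e+O(\sigma_a^2).$$
Comparing $p_i$ with $D(c_i,\lambda_a)$ and using (4), we obtain
$$\sum_{i\in I_a}\big\|V_i-\lambda_a|p_i|e\big\|\le C\theta_a\sigma_a\ell_a^2.\tag{7}$$

*Step 2: smoothing the test function.* Let $\chi_a$ be the mean of $\chi$ on $\Omega_a^{1/2}$, and put
$$\xi=\sum_a\chi_a\psi_a,\qquad\omega_a=\ell_a^{-3}\min_{t\in\mathbb R}\int_{\Omega_a^2}|\chi-t|,\qquad E=\sum_a\theta_a\sigma_a\ell_a^2\omega_a.$$
Only windows for which $\Omega_a^2$ meets $S(x)$ contribute. If $\Omega_a^{1/2}$ meets $\Omega_b^{1/2}$, then $|\chi_a-\chi_b|\le C\ell_a\omega_a$. It follows that
$$|\nabla\xi|+\ell_a|\nabla^2\xi|\le C\omega_a\quad\text{on }\Omega_a^{1/2}.$$
Since $\chi-\xi=\sum_a\psi_a(\chi-\chi_a)$, integration by parts and (6) give $|\int P\,\partial_e(\chi-\xi)|\le CE$.

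*Step 3: summation by parts.* We have the exact identity
$$\sum_y\Big[\xi(y)g(y)+\rho(y)\big(\xi(y)-\xi(y-e)\big)\Big]=0.$$
Assign each contributing territory to a window $a$ with $c_i\in D(x_a,\ell_a/4)$. By Taylor expansion at $c_i$, it contributes
$$\xi(c_i)F_i+\nabla\xi(c_i)\cdot V_i+O(\sigma_a^4\omega_a/\ell_a).$$
Each window receives $O(M^2)$ territories, so the errors sum to $O(E)$.

Insert $\sum_a\psi_a(c_i)=1$ and apply (7). This gives
$$\sum_i\nabla\xi(c_i)\cdot V_i=\sum_i|p_i|\,(P\partial_e\xi)(c_i)+O(E)=\int P\,\partial_e\xi+O(E).$$
The last step compares each term with the integral over $p_i+[-\frac12,\frac12]^2$. Since $|\nabla(P\partial_e\xi)|\le C\sigma_a\omega_a/\ell_a$ there, the error per territory is again $O(\sigma_a^4\omega_a/\ell_a)$. Altogether,
$$\Big|\int P\,\partial_e\chi\Big|\le CE+\sum_i|\xi(c_i)F_i|\le CE+C\sum_aM^2\sigma_a|\chi_a|\le CE+C\int\frac{|\chi|}P.$$

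*Step 4: the bound on $E$.* If $\sigma_a\ge M$, then $\theta_a\le2\theta$, and the Poincaré inequality bounds the $a$-th term of $E$ by $C\theta\sigma_a\int_{\Omega_a^2}|\nabla\chi|$. If $\sigma_a<M$, taking $t=0$ in $\omega_a$ bounds that term by $CM^{-1}\int_{\Omega_a^2}|\chi|\le C\sigma_a^{-1}\int_{\Omega_a^2}|\chi|$. Bounded overlap and $P\asymp\sigma_a$ complete the proof. ∎

### E. From local balance to global optimality

We use two classical inequalities on a square $R$. Their constants are absolute, and all subsquares are parallel to $R$.

- *John–Nirenberg* [16]. There is $b_0>0$ such that, if $\langle|f-\langle f\rangle_{R'}|\rangle_{R'}\le b_0$ for all squares $R'\subset R$, then $\langle\exp(8|f-\langle f\rangle_R|)\rangle_R\le C$.
- *Nečas* [17, Ch. I, §2]. For $f\in L^2(R)$, we have $\|f-\langle f\rangle_R\|_{L^2(R)}\le C\sup|\int f\partial_e\chi|$. The supremum is over $e\in\{e_1,e_2\}$ and smooth $\chi$ compactly supported in the interior of $R$ with $\|\nabla\chi\|_{L^2}\le1$.

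The next lemma is in the spirit of the reverse Hölder estimates of Fabes and Stroock [18]. The additional difficulty is the term $1/P$, which is large where the territories are small.

**Lemma V.5 (Near-constancy).** *There are absolute constants $\tau_0,C>0$ with the following property. Let $P$ be continuous and positive on a closed square $S$ of side $r_0$. Let $0<\tau\le\tau_0$ and $\gamma>0$, and suppose that*
$$\Big|\int P\partial_e\chi\Big|\le\tau\int P|\nabla\chi|+\gamma\int|\chi|/P$$
*for all test functions $\chi$ in $S$ and both directions $e$. If $\tau\langle P\rangle_S^2\ge\gamma r_0$, then $f=P/\langle P\rangle_S$ satisfies*
$$\langle(f-1)^2\rangle_S\le C\tau^2,\qquad\langle f^8+f^{-8}\rangle_S\le C.$$

*Proof.* For a square $R\subset S$, let $b(R)$ be the supremum of the mean oscillation of $\log P$ over its subsquares. Suppose that
$$\langle P\rangle_R\ge\langle P\rangle_S/4\quad\text{and}\quad b(R)\le b_0.\tag{8}$$
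By John–Nirenberg, every square $R'\subset R$ satisfies
$$\langle P^{\pm8}\rangle_{R'}\le C\langle P\rangle_{R'}^{\pm8}.\tag{9}$$
Let $r'\le r$ be the two side lengths. Jensen's inequality and (9) for $R$ give
$$\langle P\rangle_{R'}^{-8}\le\langle P^{-8}\rangle_{R'}\le C(r/r')^2\langle P\rangle_R^{-8}.$$
Hence $\tau\langle P\rangle_{R'}^2\ge c\gamma r'$. The Nečas inequality, the bound $\|\chi\|_{L^2}\le r'\|\nabla\chi\|_{L^2}$ and (9) now yield
$$\big\langle(P-\langle P\rangle_{R'})^2\big\rangle_{R'}^{1/2}\le C\Big(\tau\langle P\rangle_{R'}+\frac{\gamma r'}{\langle P\rangle_{R'}}\Big)\le C\tau\langle P\rangle_{R'}.\tag{10}$$
Apply $|\log t|\le|t-1|(1+1/t)$ with $t=P/\langle P\rangle_{R'}$, and use Cauchy–Schwarz, (9) and (10). We obtain $b(R)\le C\tau$. For small $\tau_0$, condition (8) therefore implies $b(R)\le b_0/2$.

Starting from $S$, repeatedly pass to a quarter with the largest mean of $P$. Interpolate continuously between successive squares, keeping their common corner fixed. Every square in the resulting family has mean at least $\langle P\rangle_S/4$. Since $\log P$ is uniformly continuous, $b$ is continuous along the family and tends to zero as the squares shrink. It never takes a value in $(b_0/2,b_0]$, so $b(S)\le b_0/2$. Now (9) and (10) apply with $R'=R=S$. ∎

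For deep $x$, write $\bar P(x)=\langle P\rangle_{S(x)}$. By Lemma V.4, Lemma V.5 applies to $S(x)$ with $\tau=C\theta$ whenever $\bar P(x)^2\ge\sqrt M\delta(x)$. Consequently, for deep vertices $x,y$ with $d(x,y)\le\delta(x)/100$,
$$\max\{\bar P(x),\bar P(y)\}^2\ge M\delta(x)\quad\Longrightarrow\quad|\log(\bar P(x)/\bar P(y))|\le C\theta.\tag{11}$$
Indeed, the two squares overlap in at least half of each. The lemma applies to the square with the larger mean, so the other mean is at least a quarter as large. The lemma then applies to both squares. Both means are within a factor $1+O(\theta)$ of the mean on the overlap.

*Proof of Theorem IV.1.* Define
$$Q^\circ=\{x:\delta(x)\ge M^2\sigma(x)\},\qquad\Gamma(x)=\frac{4L}{\kappa\delta(x)}\ge2.$$
By (1), $o\in Q^\circ$, and $\delta\le CL/M$ outside $Q^\circ$. Lemma V.1(iii) gives
$$|Q\setminus Q^\circ|\le CM^{-\beta}n,\qquad\sum_{x\in Q}\Gamma(x)^{\beta/2}\le Cn.\tag{12}$$
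Put $\lambda=\max\{\bar P(o),M\sqrt L\}$. We say that we are in the *fine case* if $\bar P(o)\ge M\sqrt L$, and in the *coarse case* otherwise.

*Step 1: chains to $o$.* On the John path of any vertex $x$,
$$\delta(x_t)\ge\max\{\kappa t,\delta(x)-t\}\ge\tfrac\kappa3(\delta(x)+t).\tag{13}$$
If $x\in Q^\circ$, then $\sigma(x_t)\le(\delta(x)+t)/M^2$, so every $x_t$ is deep. Form a chain $x=y_0,\dots,y_k=o$ by advancing $\lfloor\delta(y_j)/100\rfloor$ steps at a time, or fewer at the end. Each tail of a John path is a John path. By (13), at most $C\log\Gamma(y_j)$ links therefore separate $y_j$ from $o$.

By (11), $\max\{\bar P,M\sqrt L\}$ changes by a factor of at most $e^{C\theta}$ on each link. This gives the first of the following bounds for $x\in Q^\circ$:
$$\bar P(x)\le\lambda\Gamma(x)^{C\theta},\qquad\text{and, in the fine case,}\quad\bar P(x)\ge\lambda\Gamma(x)^{-C\theta}.\tag{14}$$
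For the second bound, induct backward from $o$. If (11) applies to all links beyond $y_{j+1}$, then $\bar P(y_{j+1})\ge\lambda\Gamma(y_j)^{-C\theta}$. Hence
$$\bar P(y_{j+1})^2\ge\lambda^2/\Gamma(y_j)\ge M\delta(y_j),$$
and (11) applies to the link from $y_j$ as well. The same calculation shows that, in the fine case, Lemma V.5 applies to $S(x)$ for every $x\in Q^\circ$.

*Step 2: vertices near the walls.* Let $x\notin Q^\circ$, and let $x'=x_t$ be the first vertex of its John path that lies in $Q^\circ$. Then $\kappa t\le\delta(x')\le2M^2\sigma(x')$. Since $\sigma$ is $M^{-3}$-Lipschitz, $\sigma(x)\asymp\sigma(x')\asymp\bar P(x')$. Also $\Gamma(x')\le C\Gamma(x)$ by (13). Thus, for $x\notin Q^\circ$,
$$\sigma(x)\le C\lambda\Gamma(x)^{C\theta},\qquad\text{and, in the fine case,}\quad\sigma(x)\ge c\lambda\Gamma(x)^{-C\theta}.\tag{15}$$

*Step 3: covering the interior.* Scan $Q^\circ$ in order of decreasing clearance. Select a vertex whenever it lies outside the concentric half-size copies of the squares $S(x^j)$ already selected. The half-size squares cover $Q^\circ$, and the quarter-size squares are disjoint. By (12),
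$$\sum_j\operatorname{area}(S(x^j))\,\Gamma(x^j)^{\beta/2}\le Cn.\tag{16}$$
Let $Y=\bigcup_jS(x^j)$. This set contains the unit square centered at each vertex of $Q^\circ$. It also contains $\Omega_a^{1/2}$ whenever $D(x_a,\ell_a/4)$ meets $Q^\circ$.

*Step 4: the coarse case.* Here $\lambda=M\sqrt L$. Lemma V.2 and (12)–(16) give
$$\mathcal H_{\rm exp}(p)\le C\int_YP+C\sum_{x\notin Q^\circ}\sigma(x)\le C\lambda n.$$
By Lemma V.1(i) and (iv), $\mathcal H_{\rm exp}(p)/\mathcal H^*\le CM\sqrt N/n^{1/4}$.

*Step 5: the fine case.* Apply Lemma V.5 and (14) on each $S(x^j)$, and use $\Gamma^{C\theta}-1\le C'\theta\Gamma^{\beta/4}$. Summing with (16) gives
$$\int_Y(P/\lambda-1)^2\le C\theta^2n,\qquad\int_Y(P/\lambda)^{\pm4}\le Cn.\tag{17}$$

For $i\in I_a$ we have $|X_i(\lambda)-X_i(\lambda_a)|\le C(\sigma_a^2+\lambda^2)|\lambda-\lambda_a|$. Combine this with (4), (6) and $\theta_a\sigma_a\le\theta\sigma_a+\sqrt{\sigma_a}$. For each window in Step 3, we obtain
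$$\sum_{i\in I_a}X_i(\lambda)\le C\int_{\Omega_a^{1/2}}\Big(1+\frac{\lambda^2}{P^2}\Big)\big(|P-\lambda|+\theta P+\sqrt P\big).$$
These windows account for every territory that meets $Q^\circ$. By bounded overlap, Cauchy–Schwarz, (17) and $\lambda^{-1/2}\le\theta$, such territories contribute at most $C\theta\lambda n$ to (3).

Every other territory satisfies
$$X_i(\lambda)\le C\sum_{x\in p_i}\big(\sigma(x)+\lambda^3/\sigma(x)^2\big)\le C\lambda\sum_{x\in p_i}\Gamma(x)^{\beta/4},$$
by Lemma V.2 and (15). By (12) and Cauchy–Schwarz, these territories contribute at most $C\theta^\beta\lambda n$.

Finally, (15) and (17) give $N\le C\sum_x\sigma(x)^{-2}\le Cn/\lambda^2$, so $\mathcal H^*\ge c\lambda n$. Inequality (3) now yields $\mathcal H_{\rm exp}(p)\le(1+C\theta^\beta)\mathcal H^*$. Choosing $M$ so that $C\theta^\beta\le\varepsilon$ completes the proof. ∎

## VI. Lower bound proofs

### A. Rows of slowly growing territories

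We work in rotated coordinates, with $v$ vertical. For $k\ge2$ and $t\in\{k-1,k\}$, a *tile of type $(k,t)$* is a box spanning $2k$ values of $u$ and $2t+1$ values of $v$. Its *center* $c$ is the unique lattice point on its middle line that lies in one of its two middle columns. Every such tile satisfies
$$D(c,k-1)\subset\text{tile}\subset D(c,k).\tag{18}$$

A *row* is a sequence of abutting tiles of one type, starting at $u=0$. A *stack* is a sequence of vertically abutting rows whose types follow the order
$$\dots,(k,k-1),\ (k,k),\ (k+1,k),\ (k+1,k+1),\dots$$
without skipping. Each type that occurs must occupy at least $m$ consecutive rows.

**Lemma VI.1 (Stacks are equilibria).** *For each $m$ there is $k_*(m)$ such that the tiles of any stack with all $k\ge k_*(m)$ form an $m$-wise optimal partition of their union.*

*Proof.* Consider a group of $q\le m$ tiles $p_i$, with centers $c_i$ and union $U$. It involves at most two consecutive types. It suffices to consider competitors $A\subset U$ with $|A|=q$. For integers $r\ge0$, put
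$$f_r=\Big|U\setminus\bigcup_{a\in A}D(a,r)\Big|,\qquad f_r^0=\sum_i|p_i\setminus D(c_i,r)|.$$
Then $\mathcal H(A;U)\ge\sum_rf_r$, while the current cost is at most $\sum_rf_r^0$. We show that $f_r\ge f_r^0$ for every $r$.

If every $p_i$ contains $D(c_i,r)$, then $f_r\ge|U|-q|D(0,r)|=f_r^0$. If every $p_i$ is contained in $D(c_i,r)$, then $f_r^0=0$. By (18), one case remains: the types are $(k,k)$ and $(k+1,k)$, and $r=k$.

Call these tiles *narrow* and *wide*, respectively. Both have height $2k+1$. A wide tile has $(k+1)(2k+1)=|D(0,k)|+k$ vertices. Hence $f_k^0=hk$, where $h$ is the number of wide tiles. Suppose that $f_k<hk$.

*The points of $A$ are close to the centers.* Both $\sum_a\mathbf 1_{D(a,k)}$ and $\sum_i\mathbf 1_{D(c_i,k)}$ differ from $\mathbf 1_U$ by $O(mk)$ in total absolute value. This is because each has total mass $|U|+O(mk)$ and leaves at most $mk$ vertices of $U$ uncovered.

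Put the origin at one center, and identify a point with the complex number $\zeta=(u+\mathrm iv)/k$. All relevant points have $|\zeta|=O(m)$. Let $\Delta_j=\sum_a\zeta(a)^j-\sum_i\zeta(c_i)^j$, and let $\nu_j$ be the mean of $\zeta^j$ on $D(0,k)$. Sum $\zeta^j$ against the difference of the two functions above and divide by $|D(0,k)|$. This gives
$$\sum_{l=0}^j\binom jl\nu_{j-l}\Delta_l=O_m(1/k),\qquad j\le q.$$
Since $\nu_0=1$ and $|\nu_j|\le2^j$, induction gives $\Delta_j=O_m(1/k)$ for $j\le q$.

By Newton's identities, the monic polynomials with roots $\zeta(a)$ and $\zeta(c_i)$ have coefficients that differ by $O_m(1/k)$. The roots $\zeta(c_i)$ are at least $2$ apart. Apply Rouché's theorem on circles of radius $J/k$ about them, for a large integer $J=J(m)$ and $k>J$. It gives a labeling $A=\{a_i\}$ with $\|a_i-c_i\|\le J$.

*No small displacement helps.* Suppose first that no $a_i$ is displaced vertically. Then each diamond $D(a_i,k)$ stays in the horizontal strip of its own row. Counting vertices in the wide rows gives $f_k\ge hk$, a contradiction.

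Otherwise, by symmetry, some $a_i$ is displaced upward. Consider a wide row containing $h'$ tiles of the group. Lines within $k-J$ of its middle line meet only diamonds from that row. Two consecutive lines contain $h'(2k+2)$ vertices of $U$, and each diamond covers at most $2k+1$ of them. These lines therefore contain at least $h(k-J)$ uncovered vertices over all wide rows.

Now take an upward displaced $a_i$ in the lowest row that has one. On the bottom line of $p_i$, consider the vertices at horizontal distance less than $k-J$ from $c_i$. The diamond of $a_i$ has moved off them. Diamonds from lower rows have not moved up, and all other diamonds are too far away. This gives at least $k-J-1$ further uncovered vertices. Thus
$$f_k\ge h(k-J)+k-J-1\ge hk$$
once $k\ge(m+1)J+1$, again a contradiction. ∎

*Proof of Theorem IV.2.* Here $c$ and $C$ are absolute. Put
$$k_0=\lceil w/\sqrt N\rceil,\qquad k_1=\lfloor\sqrt{w/m}\rfloor.$$
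For small $c_m$ we have $k_*(m)\le k_0<k_1$. Give each row of type $(k,t)$ exactly $\lceil w/2k\rceil$ tiles. Stack $m$ rows of each type from $(k_0,k_0-1)$ to $(k_1,k_1)$, and add $\lceil w/k_1\rceil$ rows of the last type on top. The height is $\asymp w$. The number of tiles is at most
$$Cmw\big(1+\log(k_1/k_0)\big)\le N/2,$$
because $k_1/k_0\le\sqrt{N/(mw)}$ and $N/(mw)$ is large.

Place the remaining $N'\ge N/2$ tiles at the bottom, in $\lfloor N'/q_0\rfloor$ rows of the first type, where $q_0=\lceil w/2k_0\rceil$. Since $\sqrt N/4\le q_0\le\sqrt N/2+1$, there are at least $q_0$ such rows, and their total height is $O(w)$. Absorb the remainder by lengthening some of these rows by one tile.

The resulting stack has exactly $N$ tiles and is $m$-wise optimal by Lemma VI.1. Its union $Q$ is a box of width $w$ and height $\asymp w$, from which each row protrudes by less than two tiles. In particular, $n\asymp w^2$.

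To check the John condition, start in a tile of type $(k,t)$. Move both coordinates toward its center, letting a coordinate oscillate once it has arrived. Then move along the row, for at most $6k$ steps, to the center of a tile inside the large box. Finally, move in the same way toward the center of that box. The clearance grows linearly to order $k$, stays of order at least $k$ along the row, and then grows linearly to order $w$. The path has length $O(w)$, so $Q$ is $\kappa_0$-John for an absolute $\kappa_0$.

The top rows contain at least $cw^2/k_1^2$ tiles, each of cost at least $ck_1^3$. By Lemma V.1(iv), $\mathcal H^*\le Cw^3/\sqrt N$. The ratio is therefore at least $ck_1\sqrt N/w\ge c\sqrt{N/(mw)}$. ∎

### B. Equilibria from auxiliary minimization problems

Both remaining proofs use the following observation. Let $p$ be generated by an $N$-set $A$. An *improving exchange* consists of a group $I$ of at most $m$ robots and a set $A'\subset U_I$ with $|A'|=|I|$ and $\mathcal H(A';U_I)<\sum_{x\in U_I}d(x,A)$. Replacing $A\cap U_I$ by $A'$ then lowers $\mathcal H(\cdot;Q)$ by at least one. If no improving exchange exists, then $p$ is $m$-wise optimal and $\mathcal H_{\rm exp}(p)=\mathcal H(A;Q)$.

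*Proof of Proposition IV.3.* Here $c$ and $C$ depend only on $\kappa$. Let $L=\delta(o)$ and $h=c'L^{1/4}$, where $c'=c'(\kappa,m)$ is small. We seek a ratio of at least $ch\sqrt{N/n}$. We may assume that $h$ exceeds a large multiple of $\sqrt{n/N}$, since otherwise an optimal partition suffices. In particular, $h$, $L$ and $N$ are large.

Choose $\omega:Q\to[0,h^3]$ equal to $h^3$ on $B(o,L/16)$, zero outside $B(o,L/8)$, and with Lipschitz constant $16h^3/L$. Let $A$ minimize
$$\Phi(A)=\mathcal H(A;Q)+\sum_{a\in A}\omega(a)$$
over all $N$-sets, and let $p$ be generated by $A$.

More than half of the territories have at most $2n/N$ vertices. By packing, more than half of the centers have another center within $C\sqrt{n/N}$. Some center can therefore be deleted at cost at most $Ch^3$. Reinserting it at a vertex at distance $r$ from $A$ gains at least $cr^3-h^3$. By minimality, every vertex is within $Ch$ of $A$.

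It follows that the union of any group of at most $m$ territories has diameter at most $Cmh$. An exchange thus changes $\sum\omega$ by at most $Cm^2h^4/L$, which is less than one for small $c'$. An improving exchange would lower $\Phi$, so none exists.

To bound the cost, take a maximal $h$-separated set, which has at most $Cn/h^2\le N$ points. Complete it to an $N$-set using vertices outside $B(o,L/8)$, of which there are at least $n/2$. Comparison with this set gives $\Phi(A)\le Cnh$. Hence $A$ has at most $Cn/h^2$ points in $B(o,L/16)$. At least half of the vertices of $B(o,L/32)$ are then at distance at least $ch$ from $A$. Thus $\mathcal H_{\rm exp}(p)\ge cnh$, and Lemma V.1(iv) finishes the proof. ∎

*Proof of Proposition IV.4.* Here $c$ and $C$ are absolute. Choose $\alpha>0$ small in terms of $m$, put $\gamma=\alpha^2$, and take any sufficiently large $k_0$. Define
$$k_i=\lceil(1+\gamma)^ik_0\rceil,\quad z_1=0,\quad z_{i+1}=z_i+\lceil(2-\gamma)k_i\rceil e_1,\quad Q=\bigcup_{i=1}^ND(z_i,k_i).$$
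Consecutive diamonds overlap at their tips in a region of width $\asymp\gamma k_i$. From any vertex, go to the center of its diamond and then along the axis to $z_N$. On the axis in diamond $i$, the distance traveled is $O(k_i/\gamma)$ and the clearance is at least $c\gamma k_i$. So $Q$ is $c\gamma^2$-John.

Let $A=\{a_i\}$ minimize $\mathcal H(A;Q)$ subject to $\|a_i-z_i\|\le\alpha k_i$ for all $i$, and let $p$ be generated by $A$. If $x\in D(z_i,k_i)$ belongs to $p_j$ with $j\ne i$, then
$$\|x-z_j\|-\|x-z_i\|\le\alpha(k_i+k_j).$$
This forces $j=i\pm1$ and $|(x-z_i)\cdot e_1|\ge(1-C\alpha)k_i$. Thus $p_i$ differs from $D(z_i,k_i)$ only within distance $C\alpha k_i$ of its two tips on the axis.

A group $I$ of at most $m$ robots is therefore an interval of indices. If $k$ is its first radius, then all its radii equal $k(1+O(m\gamma))$. Write $U=U_I$. For $A'\subset U$ with $|A'|=|I|$, define
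$$X(A')=\mathcal H(A';U)-k|U|+|I|\mu(k).$$
If $\{U_a\}$ is a partition of $U$ generated by $A'$, then, as in (5),
$$X(A')\ge\sum_{a\in A'}\ \sum_{x\in U_a\triangle D(a,k)}\big|\,\|x-a\|-k\big|.\tag{19}$$

First evaluate $X$ at $\{z_i:i\in I\}$, serving $p_i$ from $z_i$. Each full diamond contributes $O(m^2\gamma^2k^3)$. Away from the tips, the distance to $z_i$ within $p_i$ is the $\ell^1$ distance. The $O(\alpha^2k^2)$ vertices near the tips change the contribution by $O(\alpha k)$ each, since a vertex of $p_i$ reaches $z_i$ through $a_i$ in at most $(1+C\alpha)k$ steps. Hence an optimal $A'$ satisfies $X(A')\le Cm\alpha^3k^3$.

Suppose that some $a\in A'$ lies in $D(z_j,k_j)$ with $\|a-z_j\|>\alpha k_j$. Use rotated coordinates centered at $z_j$, and assume by symmetry that $u(a)>\alpha k_j$. The strip $k_j<u<k_j+\alpha k/2$, $|v|\le k/2$ lies outside $Q$. At least $c\alpha k^2$ of its lattice points belong to $D(a,(1-\alpha/4)k)$. By (19), $X(A')\ge c\alpha^2k^3$, which is impossible for small $\alpha$.

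So each point of $A'$ lies within $\alpha k_j$ of some $z_j$, and necessarily $j\in I$. Two points near the same $z_j$ would give $X(A')\ge ck^3$, again by (19). Exchanging $A\cap U$ for $A'$ therefore preserves the constraints on $A$. By minimality, no improving exchange exists.

The last territory costs at least $ck_N^3$, while $n\le Ck_N^2/\gamma$. By Lemma V.1(iv), the ratio is at least $\sqrt N$ times a positive constant depending only on $m$. ∎

## VII. Conclusions

On John occupancy grids with uniform priorities, repartitioning by sufficiently large groups of bounded size reaches a near-optimal partition from every initial condition, provided $N$ is at most a small multiple of $\sqrt n$. Beyond that range, and up to a small multiple of $n$, the worst-case loss is of order $\sqrt N/n^{1/4}$. The lower bound applies to the pairwise algorithm of [10] without modification.

The group size in our proof is large, and we have not tried to optimize it. Proposition IV.4 excludes a guarantee for pairs on all John grids, but we have not determined whether pairs suffice below the threshold in a simple room such as a square. The sharp lower bound is proved for a particular family of rooms. For an arbitrary prescribed John environment, our results place the onset of failure between $N\asymp n^{1/2}$ and $N\asymp n^{3/4}$.
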